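# When Can Clickthrough Data Order Retrieval Functions?

Claude

*Autonomous unpublished manuscript*

## Abstract

Interleaving compares two retrieval functions by mixing their results and crediting the clicks. This paper determines for which users such comparisons can agree with any measure of retrieval quality when the position bias is unknown. Position bias is modeled as an independent loss of clicks, and user behavior is otherwise arbitrary. The analysis covers all methods that meet three design criteria, including balanced and team-draft interleaving.

The answer is a single condition, called *coherence*. For every coherent user, balanced interleaving with a random offset and a new scoring rule measures an exact difference in quality. For every other user, every method meeting the criteria, and almost every position bias, any pattern of wins can occur among retrieval functions of identical quality.

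For cascade users who share a geometric reading depth with mean $L$, the new method recovers the verdict of an A/B test without knowing $L$. On explicit pairs of rankings, it needs fewer sessions than any analysis of A/B logs by a factor of order $L^2$.

## 1 Introduction

Joachims [11] proposed to evaluate search engines by showing a mixture of two rankings and observing the clicks. He proved that, under two assumptions, the outcome agrees with relevance judgments. He also argued that clicks on unmixed rankings are a poor basis for such a comparison. This leaves two questions. For which users can interleaving be trusted, if the method may be redesigned? And does mixing provide information that no analysis of ordinary logs can match?

This paper answers the first question for the class of methods defined in Section 4, under unknown position bias. A user is coherent if exchanging the links at positions $i$ and $i+1$ changes the click probability at position $i$ by the change in some function of the *set* of the top $i$ links. Theorem 2 shows that one simple method is exact for all coherent users, and that no method in the class is even transitive for any other user. For users who respond only to binary relevance, Theorem 3 turns this into a necessary and sufficient counterpart to the assumptions of [11].

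Theorem 5 answers the second question for cascade users with a common geometric reading depth. Mixing can save a factor quadratic in that depth, even against adaptive A/B experiments that know the depth.

## 2 Previous Work

Balanced interleaving [11] was followed by team-draft [18], probabilistic [8], and optimized interleaving [16]. In practice, interleaving is often far more sensitive than A/B testing [3]. The usual guarantees concern two special cases. Random clicks should give a tie, and a ranking that dominates the other should win [8, 14]. Recent corrections of balanced interleaving have the same aims [1, 19]. The latter of these uses a known or estimated trust bias.

Such guarantees do not imply that the verdicts order the retrieval functions. Dueling bandit algorithms often assume that they do [21], although cyclic preferences are a recognized concern [23]. Oosterhuis and de Rijke [15] show that three standard methods can contradict the A/B test. They propose an unbiased estimator for the position-based model, which requires the position bias or an estimate of it.

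Closest in purpose is the work of Cheng et al. [5]. They characterize valid and powerful interleaving designs for unordered assortments under two parametric choice models. The present paper treats rankings, starts from arbitrary behavior, and derives the class of users for which a consistent method exists.

Iizuka et al. [9] compare the efficiency of particular interleaving and A/B statistics for disjoint rankings. However, A/B logs can be analyzed more efficiently by using the ranking that was not shown [10, 22]. Theorem 5 bounds every such analysis.

Several tools below are borrowed. Showing two links in random order goes back to [11, 17], and crediting only such pairs is used in [22]. Lists built from arbitrary unions of prefixes appear in [16]. The weights are ordinary inverse probabilities. Testing for a potential on short cycles parallels [13], and the construction of tournaments follows the idea of McGarvey [12].

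## 3 Inconsistency in Interleaved Comparisons

Fix a query with $n$ candidate links. A ranking $A=(a_1,\dots,a_n)$ orders all of them, so lists with different links are first completed to their union. Write $A_i=\{a_1,\dots,a_i\}$, with $A_i=\emptyset$ for $i\le0$ and $A_i=A_n$ for $i>n$. Likewise, $\pi_i$ is the set of the top $i$ links of a ranking $\pi$. The ranking $\tau_i\pi$ results from exchanging positions $i$ and $i+1$.

The baseline is the A/B test, allowed here in a general form.

**Experiment Setup 1 (Unmixed Rankings)** *In each session the experimenter shows either $A$ or $B$ and records the clicks. The choice may depend on earlier sessions, and the log may be analyzed in any way.*

A *comparison method* receives $A$ and $B$, shows a possibly random ranking, and converts the clicks into a bounded score. Its *margin* $\varphi(A,B)$ is the expected score. One retrieval function *beats* another if the margin, averaged over queries, is positive. This includes verdicts based on counting wins, for which the scores are $-1$, $0$, and $1$.

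If margins are differences in quality, then every *triangle sum*
$$\varphi(P,Q)+\varphi(Q,W)+\varphi(W,P)$$
is zero. Table 1 shows that this fails for standard methods even with a very simple user.

| Method | $\varphi(P,Q)$ | $\varphi(Q,W)$ | $\varphi(P,W)$ | Triangle sum |
|---|---|---|---|---|
| Balanced | $(\theta_1+\theta_2)/2$ | $(\theta_2+\theta_3)/2$ | $(\theta_1+\theta_2)/2$ | $(\theta_2+\theta_3)/2$ |
| Team-draft | $(\theta_1+\theta_2)/2$ | $\theta_2/2$ | $(\theta_1+\theta_2)/2$ | $\theta_2/2$ |
| Setup 2 below, $c_i=1$ | $\theta_1$ | $\theta_2$ | $\theta_1+\theta_2$ | $0$ |

*Table 1: Margins for $P=(y,x,z)$, $Q=(x,y,z)$, and $W=(x,z,y)$. The user clicks only on $y$, with probability $\theta_i$ if it is at position $i$.*

One nonzero triangle sum is enough to produce arbitrary verdicts. A *tournament* specifies a winner for every pair of contestants.

**Lemma 1** *Suppose that, for some user, $\varphi$ is antisymmetric and $P,Q,W$ have a nonzero triangle sum. Then every finite tournament is the pattern of wins of some retrieval functions on finitely many equally likely queries, all with this user. Each of the functions returns each of $P,Q,W$ on exactly one third of the queries.*

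**Proof** After reversing the triangle if necessary, its sum is $\eta>0$. Whenever $v$ is to beat $v'$, create three queries. On these, let $v$, $v'$, and all remaining functions return, respectively,
$$(P,Q,W),\qquad (W,P,P),\qquad (Q,W,Q).$$
Summed over the three queries, the margin of $v$ over $v'$ is $\eta$. The margin of $v$ over any remaining function is $\varphi(P,W)+\varphi(W,P)+\varphi(Q,Q)=0$. That of $v'$ is $\varphi(Q,W)+\varphi(P,P)+\varphi(W,Q)=0$. The remaining functions tie with each other. So each triple of queries decides its own pair and no other, and every function returns each ranking once in it. ∎

The queries in Lemma 1 are copies of one another. The functions therefore have the same average precision, the same click rate, and the same average under every other measure of a ranking.

## 4 Clickthrough Data for Ordering Search Engines

An impossibility result needs a definition of interleaving. Call a comparison method *admissible* if it meets the following criteria. The last two are formal versions of design goals in [11].

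**Symmetry:** For every user, $\varphi(A,B)=-\varphi(B,A)$.

**Blind Test:** If $B=\tau_jA$, the method shows $A$ or $B$ with probability $1/2$ each. Given the ranking shown and the set $C$ of clicked positions, the expected score in favor of that ranking is a number $s_j(C)$ depending only on $j$ and $C$.

**Click ⇒ Preference:** The credits $\sigma_{j,i}=s_j(\{i\})-s_j(\emptyset)$ satisfy $\sigma_{j,j}>0$, and $\sigma_{j,i}\le0$ for $i\ne j$. That is, a lone click favors the ranking shown exactly when it falls on the one link that this ranking places higher than its rival does.

Apart from symmetry, the criteria constrain only pairs that differ by one adjacent exchange. On all other pairs the method may show any list and use any scoring rule.

Balanced and team-draft interleaving are admissible. For both, $\sigma_{j,j}=1$, one neighboring position has credit $-1$, and all other credits are zero. Optimized interleaving with rank-difference credit also meets the two criteria on adjacent exchanges. Probabilistic interleaving falls outside the class because it shows further rankings. The ordinary A/B test falls outside it because it credits every click to the ranking shown.

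### 4.1 An Experiment Setup with a Random Offset

The *displacement* $\ell$ of $A$ and $B$ is the largest difference between the two ranks of any link. If $\ell=0$, the common ranking is shown and the score is zero. Otherwise the following setup applies, with position weights $c_1,\dots,c_{n-1}\ge0$ fixed in advance.

**Experiment Setup 2 (Offset Interleaving)** *Draw an integer $t$ uniformly from the range $|t|<\ell$. Go through both rankings in step, matching $a_{k+t}$ with $b_k$ and skipping links already shown. Two matched links that are distinct and both new form a pair, and a fair coin orders them. A click on the upper link of a pair, at position $i$, scores $2(2\ell-1)c_i$ if the link came from $A$ and the negative of this if it came from $B$. Other clicks score zero. The session score $Z$ is the sum over all clicks.*

For $t=0$ the list is that of balanced interleaving, with a fresh coin for each pair. Figure 1 gives an example.

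| Offset | List shown |
|---|---|
| $t=-1$ | $x\ \ [\,y\ z\,]$ |
| $t=0$ | $[\,y\ x\,]\ \ z$ |
| $t=1$ | $y\ \ x\ \ z$ |

*Figure 1: Offset interleaving of $A=(y,x,z)$ and $B=(x,z,y)$. Brackets mark pairs. The rankings disagree about $y$ and $z$, but these links form a pair only at a nonzero offset.*

With positive weights the method is admissible. It is symmetric by construction. For $B=\tau_jA$ there is a single pair, $\sigma_{j,j}=2c_j$, and all other credits vanish.

### 4.2 Computing the Combined Ranking

**Algorithm 1 (Combine with Offset)**

```
Input: rankings A, B with displacement ℓ ≥ 1
draw t uniformly from {1-ℓ, ..., ℓ-1};  D := empty list
for k := 2-ℓ to n {
    j := k + t
    N := the set of those of a_j, b_k that exist and are not in D
    if |N| = 2 { append N to D in random order; mark it as a pair }
    else       { append N to D }
}
Output: D
```

Call $(j,k)\in\{1,\dots,n\}^2$ a *fork* if $a_j\notin B_k$ and $b_k\notin A_j$. Its *position* is $|A_{j-1}\cup B_{k-1}|+1$. The following theorem shows that the offset samples the forks evenly, and that the forks at position $i$ lead from $B_i$ to $A_i$ one exchange at a time.

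**Theorem 1** *Every prefix of the output of Algorithm 1 has the form $A_j\cup B_k$. The pairs correspond exactly to the forks with $j-k=t$, and each fork becomes a pair with probability $1/(2\ell-1)$. For every set function $F$ and every $1\le i<n$,*
$$\sum_{\text{forks }(j,k)\text{ at position }i}\big[F(A_j\cup B_{k-1})-F(A_{j-1}\cup B_k)\big]=F(A_i)-F(B_i).\tag{1}$$

**Proof** By induction, the links in $D$ are $A_{j-1}\cup B_{k-1}$ before round $k$ and $A_j\cup B_k$ after it, whatever the coins show. The round creates a pair exactly when $(j,k)$ is a fork. The prefix ending at the upper link is then $A_j\cup B_{k-1}$ or $A_{j-1}\cup B_k$.

At a fork, the rank of $a_j$ in $B$ exceeds $k$ and is at most $j+\ell$. Hence $k-j<\ell$, and symmetrically $j-k<\ell$. So exactly one of the $2\ell-1$ offsets selects the fork.

To prove (1), note that $A_j\cup B_k$ grows from size $j$ to size $n$, by at most one link at a time, as $k$ runs from $0$ to $n$. For $0\le j\le i$, let $H_j$ be the unique set of size $i$ in this chain. Then $H_0=B_i$ and $H_i=A_i$.

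Fix $1\le j\le i$, and let $k$ be the unique index at which $A_{j-1}\cup B_k$ grows from size $i-1$ to size $i$. Then $H_{j-1}=A_{j-1}\cup B_k$ and $b_k\notin A_{j-1}$. No other $(j,k')$ can be a fork at position $i$. There are two cases.

*Case $a_j\in B_k$:* Then $(j,k)$ is not a fork, and $H_j=A_j\cup B_k=H_{j-1}$.

*Case $a_j\notin B_k$:* Then $a_j\ne b_k$, so $(j,k)$ is a fork at position $i$, and $H_j=A_j\cup B_{k-1}$.

In both cases the index $j$ contributes $F(H_j)-F(H_{j-1})$ to the left side of (1). Forks with $j>i$ have position greater than $i$. The sum therefore telescopes to $F(H_i)-F(H_0)$. ∎

The effect on usability is limited. No link appears above both of its original ranks. A link with rank $r$ in either ranking appears by position $2r+\ell-1$, compared with $2r$ for balanced interleaving.

## 5 Theoretical Analysis

### 5.1 Connecting User Behavior and Consistency

A *user* $u$ assigns to every ranking $\pi$ a distribution of the set of clicked positions. Nothing is assumed about this assignment. In particular, a user may read in any order and may stand for a mixture of people. Let $p_i(\pi)$ be the probability of a click at position $i$.

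For a *position bias* $\theta\in[0,1]^n$, the user $u^\theta$ behaves like $u$, except that each click at position $i$ is kept independently with probability $\theta_i$. The method does not know $\theta$.

If the score is a sum over clicks, or if the user clicks at most once, margins depend only on the probabilities $\theta_ip_i(\pi)$. In these cases a decreasing $\theta$ can equally describe a random reading depth, independent of the user's other choices.

**Definition 1** *A user is coherent if there is a set function $F$ such that, for all rankings $\pi$ and all $1\le i<n$,*
$$p_i(\pi)-p_i(\tau_i\pi)=F(\pi_i)-F\big((\tau_i\pi)_i\big).\tag{2}$$

**Theorem 2** *Let $u$ be any user.*

*(a) If $u$ is coherent, then for every $\theta$ and all rankings $A,B$, the margin of offset interleaving for $u^\theta$ is*
$$\varphi(A,B)=U(A)-U(B),\qquad U(\pi)=\sum_{i<n}c_i\theta_iF(\pi_i).\tag{3}$$

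*(b) If $u$ is not coherent, then every admissible method, even one designed for $u$, has a nonzero triangle sum for $u^\theta$ for Lebesgue-almost every $\theta$. For each such $\theta$, every finite tournament occurs among retrieval functions of identical quality, in the sense of Lemma 1.*

**Proof** *Part (a).* Consider a fork $(j,k)$ at position $i$. Condition on $t=j-k$ and on the coins of all other pairs. The list shown is then $\pi$ or $\tau_i\pi$ with equal probability, where $\pi$ has $a_j$ at position $i$. By (2), the conditional expected score of this pair is
$$(2\ell-1)c_i\theta_i\big[p_i(\pi)-p_i(\tau_i\pi)\big]=(2\ell-1)c_i\theta_i\big[F(A_j\cup B_{k-1})-F(A_{j-1}\cup B_k)\big].$$
Multiplying by the probability $1/(2\ell-1)$, summing over forks, and applying (1) gives (3).

*Part (b).* For $i\ne j$, start at $\pi^0=\pi$ and apply $\tau_i$ and $\tau_j$ alternately, beginning with $\tau_i$. The walk $\pi^0,\pi^1,\dots$ closes after $M=4$ steps if $|i-j|\ge2$, and after $M=6$ steps otherwise. Call it a *short cycle*. For a real function $g$ on rankings, put
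$$\Delta_{ij}(g,\pi)=\sum_{r=0}^{M-1}(-1)^rg(\pi^r).$$

The first step is to show that $u$ is coherent if $\Delta_{ij}(p_i,\pi)=0$ for all $i\ne j$ and all $\pi$. Fix $i$. Give each step $\pi\to\tau_i\pi$ the weight $p_i(\pi)-p_i(\tau_i\pi)$, and give all other adjacent exchanges weight zero. Reversing a step negates its weight, and every short cycle has total weight zero.

The symmetric group is presented by the generators $\tau_h$ and the relations
$$\tau_h^2=1,\qquad(\tau_h\tau_{h+1})^3=1,\qquad(\tau_h\tau_{h'})^2=1\ \text{ for }|h-h'|\ge2$$
(see [2]). Every closed walk can thus be reduced to the empty walk by inserting and deleting backtracks and short cycles. So every closed walk has weight zero, and there is a function $\Phi$ such that each step $\pi\to\pi'$ has weight $\Phi(\pi)-\Phi(\pi')$.

This $\Phi$ is unchanged by every $\tau_j$ with $j\ne i$. These exchanges connect all rankings with the same top-$i$ set, so $\Phi(\pi)$ depends only on $\pi_i$. Using it to define $F$ on sets of size $i$, for each $i$, gives (2).

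An incoherent user therefore has $\Delta_{ij}(p_i,\pi)\ne0$ for some short cycle. Take any admissible method. For a ranking $\pi'$, let $m_h(\pi')$ be the expectation of $s_h(C)$ when $u^\theta$ is shown $\pi'$. This is a polynomial in $\theta$, and the Blind Test criterion gives
$$\varphi(\pi',\tau_h\pi')=\tfrac12\big[m_h(\pi')-m_h(\tau_h\pi')\big].$$
Hence the sum $\Sigma(\theta)=\sum_{r=0}^{M-1}\varphi(\pi^r,\pi^{r+1})$ around the cycle is a polynomial too.

At the unit vector $\theta=e_v$, only position $v$ can receive a click, so $m_h(\pi')=s_h(\emptyset)+\sigma_{h,v}\,p_v(\pi')$. The differences $p_v(\pi^r)-p_v(\pi^{r+1})$ add up to $\Delta_{ij}(p_v,\pi)$ over the $\tau_i$-steps and to its negative over the $\tau_j$-steps. Thus
$$\Sigma(e_v)=\tfrac12(\sigma_{i,v}-\sigma_{j,v})\,\Delta_{ij}(p_v,\pi).\tag{4}$$
For $v=i$ this is nonzero, since $\sigma_{i,i}>0\ge\sigma_{j,i}$. So $\Sigma$ is a nonzero polynomial and vanishes only on a set of measure zero.

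By Symmetry, $\Sigma(\theta)$ is the total of the triangle sums of $(\pi^0,\pi^r,\pi^{r+1})$ for $1\le r\le M-2$. Whenever $\Sigma(\theta)\ne0$, one of them is nonzero, and Lemma 1 applies. ∎

Decreasing position biases form a set of positive measure, so part (b) covers almost all of them. Part (a) can be averaged over queries with different coherent users and different position biases. Each retrieval function then has one number, its average $U$, which decides all of its comparisons. No query needs to be repeated.

Together, the two parts show that offset interleaving is universal. If any admissible method orders retrieval functions transitively for a user, for all query distributions and a set of position biases of positive measure, then offset interleaving does so for every position bias.

### 5.2 Connecting Coherence and Relevance

Suppose each link is relevant or not, and let $R_i(\pi)$ count the relevant links in $\pi_i$. Call a user *label-driven* if each $p_i(\pi)$ depends only on the sequence of relevance labels in $\pi$. If $\pi$ has a relevant link at position $i$ and a non-relevant link at $i+1$, call $p_i(\pi)-p_i(\tau_i\pi)$ the *advantage* of the relevant link. It plays the role of the constant $\epsilon$ in [11].

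**Theorem 3** *A label-driven user is coherent if and only if the advantage is a function $\alpha(i,m)$ of the position $i$ and the number $m$ of relevant links above it. In that case the margin of offset interleaving is*
$$\sum_{i<n}c_i\theta_i\big[G_i(R_i(A))-G_i(R_i(B))\big],\qquad G_i(r)=\sum_{m=0}^{r-1}\alpha(i,m),\tag{5}$$
*where $\alpha$ is chosen arbitrarily at arguments that cannot occur.*

**Proof** Under (2), the advantage is unchanged by reordering the links above position $i$ and those below position $i+1$. Consider two label sequences that read "relevant, non-relevant" at these positions and have the same count above. They also have the same count below, so they are related by such a reordering. This proves necessity.

For sufficiency, let $F(S)=G_{|S|}(r)$, where $r$ is the number of relevant links in $S$. If the exchanged links have equal labels, both sides of (2) vanish. Otherwise both sides equal $\alpha(i,m)$ or both equal $-\alpha(i,m)$. Equation (5) now follows from (3). ∎

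If all advantages are positive, then $U$ is nondecreasing in the precision at every cutoff. If only position $k$ is scored, and $\theta_k\alpha(k,m)$ is one positive constant for all $m$ and all queries, then
$$\mathcal E(Z)>0\iff\mathcal E\big(R_k(A)\big)>\mathcal E\big(R_k(B)\big),$$
where $\mathcal E$ denotes expectation. This is the conclusion sought in [11], here at any fixed cutoff. It does not require clicks to be spread evenly over the relevant links that were seen.

Conversely, suppose the advantage depends on anything else in the label sequence. Then Theorem 2(b) shows that, for almost every position bias, an admissible method cannot agree with any judgment-based measure on all query distributions.

### 5.3 Hypothesis Tests

Let $\mathrm{CTR}(\pi)=\sum_i\theta_ip_i(\pi)$ be the expected number of clicks, which is the quantity compared by an ordinary A/B test. Call a user *order-free* if, before position bias, the expected number of clicks on the top $i$ positions is a function $f(\pi_i)$ of their set.

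**Theorem 4** *An order-free user is coherent. If in addition $\theta_i-\theta_{i+1}=\kappa c_i\theta_i$ for all $i<n$, then offset interleaving satisfies*
$$\mathrm{CTR}(A)-\mathrm{CTR}(B)=\kappa\,\mathcal E(Z).\tag{6}$$

**Proof** Here $p_i(\pi)=f(\pi_i)-f(\pi_{i-1})$ with $f(\emptyset)=0$. Since $\tau_i$ preserves $\pi_{i-1}$, equation (2) holds with $F=f$. Summation by parts gives
$$\mathrm{CTR}(\pi)=\sum_{i<n}(\theta_i-\theta_{i+1})f(\pi_i)+\theta_nf(\pi_n).$$
The sum equals $\kappa U(\pi)$, and the last term is the same for all rankings. ∎

For $\kappa>0$, the experimenter obtains the A/B verdict without knowing $\kappa$. The weights $c_i=1$ serve every geometric bias $\theta_i=\rho^{i-1}$, with $\kappa=1-\rho$. The weights $c_i=1/(i+1)$ serve $\theta_i=1/i$. If $\kappa$ varies between queries, the margin weights each query's A/B effect by $1/\kappa$.

When $\kappa$ is small, (6) amplifies the effect to be detected. Define a *cascade population of depth $L$* as follows. Each session has a random set $X$ of acceptable links, with an arbitrary distribution. The user reads from the top and continues past each unacceptable link with probability $\rho=1-1/L$. On reaching an acceptable link, the user clicks it and stops.

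This is the order-free user with $f(S)=\Pr(X\cap S\ne\emptyset)$ under the bias $\theta_i=\rho^{i-1}$. Say that a test based on $N$ independent sessions *resolves $\varepsilon$* if it names the ranking with higher CTR, with probability at least $3/4$, for every such population with $|\mathrm{CTR}(A)-\mathrm{CTR}(B)|\ge\varepsilon$.

**Theorem 5** *Let $L\ge2$ be an integer, and consider cascade populations of depth $L$.*

*(a) For any two rankings with displacement $\ell\ge1$, the sign of the total score of offset interleaving with $c_i=1$ resolves $\varepsilon$ once $N\ge64\ell^2/(L\varepsilon)^2$. The test does not use $L$.*

*(b) There are two rankings of $4L+6$ links, with displacement $2$, for which the following holds whenever $0<\varepsilon\le1/(480L)$. Every test in Experiment Setup 1 that resolves $\varepsilon$ needs*
$$N\ge10^{-6}/\varepsilon^2,$$
*and every test that resolves $\varepsilon$, whatever rankings it shows, needs*
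$$N\ge10^{-6}/(L\varepsilon)^2.$$
*Both bounds allow adaptive tests that know $L$.*

**Proof** *Part (a).* There is at most one click, so $|Z|<4\ell$. By (6), $\mathcal E(Z)$ has the correct sign and absolute value at least $L\varepsilon$. Chebyshev's inequality bounds the error probability by $16\ell^2/(NL^2\varepsilon^2)\le1/4$.

*Part (b).* Let $n=4L+6$ and $A=(1,\dots,n)$. Let $B$ give rank $d-2$ to each even link $d\ge4$ and rank $d+2$ to each odd link $d\le n-3$. Link $2$ comes first and link $n-1$ last, so $B=(2,4,1,6,3,8,5,\dots)$.

For $0\le r\le2L$ put $h_r=\min(r,2L-r)/L$. For $|\delta|\le1/6$, define a population $P_\delta$ by drawing $r$ uniformly, setting $j=2r+3$, and choosing
$$X=\begin{cases}\{j,j+3\}&\text{with probability }\dfrac{1}{1+\rho}+\delta h_r,\\[2mm]\{j,j+1\}&\text{with probability }\dfrac{\rho}{1+\rho}-\delta h_r.\end{cases}$$
Both probabilities are at least $1/6$, since $\rho\ge1/2$. Let $T_A$ and $T_B$ be the ranks of the first acceptable link in $A$ and $B$. Then $T_A=j$, while $T_B=j+1$ in the first case and $T_B=j-1$ in the second. A first acceptable link at rank $T$ is clicked with probability $\rho^{T-1}$, so
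$$\mathrm{CTR}(A)-\mathrm{CTR}(B)=\frac{\delta(\rho^{-1}-\rho)}{2L+1}\sum_{r=0}^{2L}h_r\rho^{2r+2}.\tag{7}$$

The numbers $h_r/L$ form a distribution with mean $L$. By Jensen's inequality and $\rho^L\ge1/4$, the sum in (7) is at least $L\rho^{2L+2}\ge L/64$. Also $\rho^{-1}-\rho\ge2/L$ and $L/(2L+1)\ge2/5$. So (7) has the sign of $\delta$ and absolute value at least $|\delta|/(80L)$.

Set $\delta=80L\varepsilon\le1/6$. A test that resolves $\varepsilon$ must distinguish $P_\delta$ from $P_{-\delta}$, and the standard two-point argument [20] applies. The two distributions of the log have total variation distance at least $1/2$. By Pinsker's inequality, their Kullback–Leibler divergence is at least $1/2$. By the chain rule, this divergence is at most $N$ times the largest divergence of a single session, also for adaptive tests. It remains to bound the latter, using $\mathrm{KL}\le\chi^2$.

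For any ranking shown, the observation is a random function of $X$, by a rule common to both populations. The two laws of $X$ satisfy
$$\chi^2\le2\cdot\frac{(2\delta)^2}{1/6}=48\delta^2.$$
Hence $N\ge1/(96\delta^2)\ge10^{-6}/(L\varepsilon)^2$.

In Experiment Setup 1, the observation is likewise a random function of $T_A$ alone or of $T_B$ alone. The law of $T_A$ does not depend on $\delta$. Neither do the probabilities of $T_B=2$ and $T_B=4L+4$, because $h_0=h_{2L}=0$. The other values of $T_B$ have probabilities
$$\Pr(T_B=2r+4)=\frac{1+\delta(h_r-h_{r+1})}{2L+1}=\frac{1\pm\delta/L}{2L+1},\qquad0\le r<2L.$$
The two laws of $T_B$ therefore satisfy
$$\chi^2\le\frac{(2\delta/L)^2}{1-\delta/L}\le\frac{5\delta^2}{L^2}.$$
Hence $N\ge L^2/(10\delta^2)\ge10^{-6}/\varepsilon^2$. ∎

On these rankings, offset interleaving is within a constant factor of the best possible experiment. Every unmixed experiment needs more sessions by a factor of order $L^2$, however its clicks are weighted. The constants have not been optimized.

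## 6 Application to Click Models

### 6.1 Which Users Are Coherent?

Position-based and cascade users [6] are order-free. So are users who click acceptable links until they have collected a fixed number, and users who click only the first link on each of several disjoint subtopics.

Trust bias of the form $p_i(\pi)=\mu_i+\nu_i\gamma_d$, where $d$ is the link at position $i$, is coherent with $F(S)=\nu_{|S|}\sum_{d\in S}\gamma_d$.

In the dynamic Bayesian network model [4], $p_i(\pi)=\gamma_d\prod_{e\in\pi_{i-1}}x_e$, where $x_e$ is the probability of continuing past link $e$. By Theorem 3, this user is coherent if the parameters are determined by binary relevance.

Since (2) is linear, every mixture of these users is coherent. The experimenter need not know which models occur or in what proportions.

### 6.2 Which Users Are Not?

Write 1 for a relevant link and 0 for a non-relevant one. Consider a user who inspects the top three links and clicks one of the relevant ones uniformly at random. This is a simple form of the relative clicking described in Section 3 of [11]. The advantage at position 1 is $1/2$ for the labels $1010$ and $1$ for the labels $1001$. This user never clicks a non-relevant link, yet is incoherent, so Theorem 2(b) applies.

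In the dependent click model [7], the user continues after a click at position $i$ with probability $\lambda_i$. With error-free clicks, the advantage at position 3 is $\lambda_1$ for $1010$ and $\lambda_2$ for $0110$. The user is incoherent if $\lambda_1\ne\lambda_2$.

Coherence depends on which clicks are recorded. In the models of [4] and [7], the *first* click follows a cascade model with a constant continuation probability, for all values of the link parameters. Offset interleaving applied to first clicks is therefore exact in both. This does not contradict Theorem 2(b), where an additional loss of clicks can hide which click was first.

### 6.3 What if Coherence Holds Only Approximately?

For a method and a user, let $\Gamma$ be the largest triangle sum over all triples of rankings and all $\theta\in[0,1]^n$.

**Corollary 1** *There is a constant $K_n$, depending only on $n$, such that for every user, the value of $\Gamma$ for offset interleaving with $c_i=1$ is at most $K_n$ times its value for any admissible method with all $\sigma_{j,j}\ge1$.*

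**Proof** Let $\Delta^*$ be the largest value of $|\Delta_{ij}(p_i,\pi)|$. A short cycle splits into at most four triangles, so (4) gives $\Gamma\ge\Delta^*/8$ for the competing method.

Each triangle sum of offset interleaving has the form $\sum_i\theta_i\Lambda_i(p_i)$ with linear functionals $\Lambda_i$. The argument for Theorem 2(a) and the first step for Theorem 2(b) hold for arbitrary real functions $p_i$. They show that $\Lambda_i$ vanishes wherever all the functionals $\Delta_{ij}(\cdot,\pi)$ vanish. So $\Lambda_i$ is a linear combination of these functionals. There are finitely many triples, and hence $\Gamma\le K'_n\Delta^*$ for offset interleaving. Take $K_n=8K'_n$. ∎

### 6.4 Can the Third Criterion Be Dropped?

Consider a method that satisfies only Symmetry and Blind Test and whose score is a sum over clicks. Almost every user has the following property: for each $v$ and each $1\le j\le n-2$, some $\pi$ satisfies $\Delta_{j,j+1}(p_v,\pi)\ne0$. Indeed, each exception lies in the kernel of a nonzero linear functional of the click probabilities.

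Suppose that for such a user all triangle sums vanish for a set of $\theta$ of positive measure. Then every polynomial $\Sigma$ is zero, and (4) forces $\sigma_{j,v}$ to be a number $\sigma_v$ independent of $j$. Adding margins along a sequence of adjacent exchanges gives
$$\varphi(A,B)=\tfrac12\sum_v\sigma_v\theta_v\big[p_v(A)-p_v(B)\big].$$
This is the margin of an A/B test with position weights. Among these methods, nothing else is consistent for a generic user.

## 7 Conclusions and Future Work

Under unknown position bias, modeled as independent loss of clicks, admissible interleaving can order retrieval functions exactly for the coherent users. One method serves all of them. For label-driven coherent users with positive advantages, it measures a monotone function of the relevance judgments. For cascade users with a common geometric depth, it reproduces the A/B verdict and can save a factor quadratic in that depth.

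The result also bears on learning. If $|Z|\le M$, declare $A$ the winner with probability $1/2+Z/(2M)$. For coherent users, the winning probability is then $1/2+(U(A)-U(B))/(2M)$. The stochastic transitivity and triangle inequality assumed in [21] therefore hold by design.

The analysis is theoretical, and it remains to measure how close real users are to coherence. The quantities $\Delta_{ij}$ make this possible, since each involves click rates on only four or six lists. The best constant in Corollary 1 is open. So is the corresponding characterization for nonadditive scores when position bias acts only through the reading depth, and for methods that show further rankings when comparing two that differ by one exchange.
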